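# Focused attacks as lottery pricing in graphical coordination games with three or more conventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator can defend a coordination network by randomly distorting the payoffs that its agents perceive. With two conventions, the worst-case expected damage from fixed agents is known to be given by a threshold formula and approached on stars. Does this survive a third convention? We show that it does not. For three or more conventions and any finitely supported randomization, the worst-case expected risk is at most the optimal revenue of a monopolist selling lotteries, which is the value of a linear program. Our main result is that this bound is tight up to a factor depending only on the true payoffs. The factor tends to one as the distortions shrink, uniformly over all such randomizations. As a consequence, stars can exhibit an arbitrarily small fraction of the worst-case risk. We also find the exact tradeoff against imposter attacks when the best convention is unique and the tolerated risk from fixed agents exceeds an explicit threshold.

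## I. Introduction

Agents in a distributed system often have to settle on a common convention through local interactions. In a graphical coordination game, a link produces welfare when its endpoints choose the same convention, and log-linear learning leads the agents to a welfare-maximizing profile. An adversary who interferes with these interactions can destroy this guarantee.

Paarporn, Alizadeh, and Marden [1] studied an operator who responds by changing the payoffs that the agents perceive. In a *broad* attack, every agent receives an imposter neighbor. In a *focused* attack, some agents are fixed to prescribed conventions. Inflating the better convention protects against the first attack and exposes the system to the second. Drawing the inflation at random improves this tradeoff. The expected focused risk of such a defense is then given by a threshold formula, and stars with one free agent are the worst networks.

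These results concern two conventions. This paper asks what the worst focused attack on a randomized defense looks like when there are $k\ge3$. For a deterministic defense, stars remain the worst case. For a randomized defense, the adversary can use the network to give each realization of the payoffs its own inefficient outcome.

Our first contribution identifies this power with that of a monopolist who offers a menu of lotteries (Theorem 1). Every attack induces a menu, whose prices are efficiency losses. The converse is the difficult direction. A network must enforce the menu using links that themselves produce welfare, and this welfare dilutes the loss. For small distortions, we implement any menu approximately, with an overhead bound that does not depend on the size of the menu. It follows that, against a defense with $M$ realizations, general networks can be worse than stars by a factor of order at least $M^{1-2/k}$ (Theorem 2).

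Our second contribution concerns the operator. Suppose the best convention is unique and the tolerated focused risk exceeds an explicit threshold. We find the optimal tradeoff over all finitely supported randomizations, and show that it suffices to inflate the best convention (Theorem 3).

Besides [1], adversarial influence on log-linear learning is studied in [2]–[4], in each case with two conventions. The threshold formula of [1] has the form of Myerson's optimal revenue for one good [5]. Lottery pricing, its linear program, and its unbounded advantage over simple pricing are studied by Briest et al. [6] and Hart and Nisan [7]. The pricing instance behind Theorem 2 is a version of the shell construction in [7]. What is new here is that coordination networks can realize such instances. We also borrow a price-discounting argument from [8], where it is attributed to Nisan, and a standard quadratic encoding of conjunctions [9]. Our switch gadget is in the spirit of the three-terminal cut gadget of Dahlhaus et al. [10].

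## II. Preliminaries

### A. Coordination games with $k$ conventions

Let $G=(\mathcal N,\mathcal E)$ be a connected simple graph with $N\ge3$ agents. Each agent chooses a convention in $K=\{1,\dots,k\}$. A link whose endpoints both play $c$ is *coordinated* and produces welfare $s_c>0$. Other links produce nothing.

For a profile $a$, let $z_c(a)$ be the welfare produced by links coordinated on $c$. We call $z(a)\in\mathbb R^k_+$ the *welfare vector*. The system welfare is $W(a)=\mathbf 1\cdot z(a)$. Counting each link twice, as in [1], would change none of the ratios below.

We write $\Delta$ for the probability simplex in $\mathbb R^k$ and $\mathbf e_c$ for its vertices. The letter $C$ denotes positive constants that depend only on $k$ and $s$, and may change between occurrences.

### B. Log-linear learning with perceived payoffs

The operator replaces $s$ in the agents' utilities by perceived payoffs $w\in\mathbb R^k_{>0}$. The resulting game is a potential game. The stochastically stable states (SSS) of log-linear learning in a potential game are exactly the maximizers of the potential [11], [12]. This is the only fact about the dynamics that we use.

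Rescaling $w$ does not change the SSS, so we may write
$$w_c=(1+v_c)s_c,\qquad \textstyle\sum_c v_c=0,\qquad v_c>-1 .$$
We call $v$ the *distortion*. The potential is
$$\phi_v(a)=(\mathbf 1+v)\cdot z(a). \tag{1}$$
The size of a distortion is $|v|:=\max_c v_c-\min_c v_c$. Note that $|v_c|\le|v|<k$ and $1\le 1+\max_cv_c\le k$. The model of [1] is the case $s=(1+\alpha_{\rm sys},1)$, $w=(1+\alpha,1)$.

## III. Models of adversarial influence

### A. Broad attacks

A broad attack assigns an imposter convention $S_i\in K$ to each agent $i$. This adds $\sum_i w_{a_i}\mathbb 1(a_i=S_i)$ to the potential and leaves the welfare unchanged. The risk $R_{\rm b}(v,S;G)$ is the largest value of $1-W(a)/\max_{a'}W(a')$ over the SSS $a$.

### B. Focused attacks

A focused attack $F$ fixes the conventions of a nonempty proper subset of the agents. The other agents are *free*. Let $W^*>0$ be the largest welfare of a profile consistent with $F$. The *loss* of such a profile is $1-W(a)/W^*$. The SSS are the maximizers of (1) among these profiles, and the risk $R_{\rm f}(v,F;G)$ is the largest loss of an SSS.

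For a single distortion, the worst case is (Lemma 1)
$$R^*_{\rm f}(v):=\sup_{G,F}R_{\rm f}(v,F;G)=\frac{|v|}{1+\max_c v_c}. \tag{2}$$

## IV. Randomized operator strategies

A *strategy* $\sigma$ selects distortions $v^1,\dots,v^M$, not necessarily distinct, with probabilities $p_1,\dots,p_M$. The adversary knows $\sigma$ but not the outcome of the draw. The worst-case expected focused risk is
$$\mathbb E^*_\sigma[R_{\rm f}]:=\sup_{G,F}\sum_{j=1}^M p_jR_{\rm f}(v^j,F;G),$$
and $\mathbb E^*_\sigma[R_{\rm b}]$ is defined in the same way.

### A. Worst-case expected focused risk

Define the *threshold value*
$$T(\sigma):=\sup_{t>0}\ t\,\Pr\nolimits_\sigma[R^*_{\rm f}(v)\ge t].$$
Theorem 3 of [1] states that $\mathbb E^*_\sigma[R_{\rm f}]=T(\sigma)$ when $k=2$ and all gains are at least $\alpha_{\rm sys}$. For more conventions, the relevant quantity is the value of the linear program
$$\begin{aligned}\Lambda(\sigma):=\max\ &\sum_{j=1}^Mp_j\pi_j\\ \text{s.t. }&v^j\cdot q^j-\pi_j\ \ge\ v^j\cdot q^i-\pi_i\qquad(1\le j\le M,\ 0\le i\le M),\\ &q^i\in\Delta,\quad \pi_i\ge0,\quad\pi_0=0 .\end{aligned} \tag{3}$$
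We call a feasible point a *menu*. A seller offers lotteries $q^i$ at prices $\pi_i$, including a free default $q^0$ of the seller's choice. A buyer with values $v^j$ takes a favorite option. The constraint with $i=0$ shows that $\pi_j\le|v^j|$.

**Theorem 1.** *Let $k\ge3$ and $\theta=\ln\frac{k}{k-1}\big/\ln(4k^2)$. There is a constant $C$, depending only on $k$ and $s$, such that every strategy $\sigma$ satisfies*
$$\max\Big\{\frac1C,\ 1-Cr^{\theta/2}\Big\}\,\Lambda(\sigma)\ \le\ \mathbb E^*_\sigma[R_{\rm f}]\ \le\ \Lambda(\sigma), \tag{4}$$
*where $r=\max_j|v^j|$.*

The proof is given in Section V. The bounds do not depend on $M$ or on the probabilities. Thus a program with $O(kM)$ variables determines, up to a constant factor, a supremum over networks of all sizes. Some correction to $\Lambda$ is necessary: for $M=1$ we have $\Lambda=|v|$, while the risk is (2).

**Theorem 2.** *Let $k\ge3$. For every $M$ there is a strategy with $M$ distortions, each having $v_1>v_c$ for all $c\ne1$, such that*
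$$\mathbb E^*_\sigma[R_{\rm f}]\ \ge\ \frac{M^{1-2/k}}{C}\,T(\sigma)>0 .$$
*In contrast, under any strategy, a focused attack on a star has expected risk at most $kT(\sigma)$, and one with $n$ free agents has expected risk at most $k^nT(\sigma)$.*

Testing a randomized defense on stars, or on networks with boundedly many free agents, therefore cannot certify its risk up to any constant factor.

### B. Risk tradeoffs

Suppose $s_1>s_2\ge\dots\ge s_k$. For $c\ge2$, put
$$\beta_c=1-\frac{s_c}{s_1},\qquad f_c=1-\frac{2s_1}{5s_c}.$$

**Theorem 3.** *Let $s_1>s_2\ge\dots\ge s_k$, and let $\gamma\in(0,1)$ satisfy $\gamma>1-s_1/(2s_2)$. Then*
$$\inf\big\{\mathbb E^*_\sigma[R_{\rm b}]:\ \mathbb E^*_\sigma[R_{\rm f}]\le\gamma\big\}=\max_{c\ge2:\ f_c>\gamma}\ \beta_c\Big(1-\frac{\gamma}{f_c}\Big), \tag{5}$$
*where an empty maximum is zero. The infimum is approached by strategies that use at most $k$ distortions and inflate only convention 1.*

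If $s_1\ge2s_2$, the theorem covers every $\gamma\in(0,1)$. For example, $s=(20,10,9)$ gives the frontier $\max\{0.55-4.95\gamma,\ 0.5-2.5\gamma,\ 0\}$. The third convention determines this frontier for $\gamma<1/49$. Theorems 2 and 3 are proved in Section VI.

## V. Proof of Theorem 1: attacks and menus

We first treat stars and prove the upper bound. For the lower bound, we encode lotteries as words and build a network whose agents select a word. Links that are insensitive to the distortion then charge the price of that word.

### A. Stars and the upper bound

**Lemma 1.** *Formula (2) holds. Moreover, every strategy satisfies $T(\sigma)\le k^2\,\mathbb E^*_\sigma[R_{\rm f}]$ and*
$$\Pr\nolimits_\sigma[\,|v|\ge t\,]\le k^3\,\mathbb E^*_\sigma[R_{\rm f}]/t\qquad(t>0). \tag{6}$$

*Proof.* Write $u=\mathbf 1+v$. If $a$ is an SSS and $a^*$ maximizes welfare, then
$$(\max_cu_c)W(a)\ge\phi_v(a)\ge\phi_v(a^*)\ge(\min_cu_c)W^* .$$
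This gives the upper bound in (2).

For $c\ne d$, take a star with a free center, $n_c$ leaves fixed to $c$, and $n_d$ leaves fixed to $d$. The values $t'=1-n_cs_c/(n_ds_d)$ that lie in $(0,1)$ are dense in that interval. Whenever $1-u_d/u_c>t'$, the center plays $c$ and the loss is $t'$. Taking $c$ and $d$ to maximize and minimize $u$ proves (2).

Now fix $t>0$, and assign such an extremal pair $(c,d)$ to each distortion with $R^*_{\rm f}(v)\ge t$. Some pair receives probability at least $k^{-2}\Pr[R^*_{\rm f}\ge t]$. Using its star and letting $t'\uparrow t$ bounds $T(\sigma)$. Finally, (6) follows from $R^*_{\rm f}(v)\ge|v|/k$. ∎

**Lemma 2.** $\mathbb E^*_\sigma[R_{\rm f}]\le\Lambda(\sigma)$.

*Proof.* Fix an attack. Let $a^0$ maximize welfare, and let $a^j$ be an SSS of largest loss under $v^j$. Let $\pi_i$ be the loss of $a^i$, and set
$$q^i=z(a^i)/W^*+(\pi_i/k)\mathbf 1\in\Delta .$$
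Since $v^j\cdot\mathbf 1=0$, we have $\phi_{v^j}(a^i)/W^*=1+v^j\cdot q^i-\pi_i$. This is maximized at $i=j$. Hence $(q^i,\pi_i)_i$ is a menu, and its revenue is the expected risk of the attack. ∎

### B. Encoding a menu by words

Put $\rho=1-1/k$ and $\lambda=1/(4k^2)$, so that $\lambda^\theta=\rho$ and $0<\theta<1$. Fix a strategy with $0<r\le\lambda$, a menu $(q^i,\pi_i)_i$, and $\eta\in(0,1)$. Write $\varepsilon_j=|v^j|^{1+\theta}$. Define $n_0\ge1$ by $\lambda^{n_0+1}<r\le\lambda^{n_0}$. Choose $D\ge n_0$ so that $\rho^D\le\varepsilon_j$ whenever $v^j\ne0$.

Every $q\in\Delta$ has a coordinate of size at least $1/k$, so $q=\frac1k\mathbf e_c+\rho q'$ for some $c\in K$ and $q'\in\Delta$. Iterating gives an *expansion*
$$q=\sum_{m\ge1}\omega_m\mathbf e_{b_m},\qquad\omega_m=\rho^{m-1}/k .$$
Fix one expansion for each $q^i$. For a word $b\in K^D$, let $Q(b)=\sum_{m\le D}\omega_m\mathbf e_{b_m}$, and let $b|n$ be its prefix of length $n$. If the expansion of $q^i$ begins with $b|n$, then
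$$|v\cdot(Q(b)-q^i)|\le|v|\sum_{m>n}\omega_m=|v|\rho^n . \tag{7}$$

For a prefix $h$, let $P(h)$ be the lowest price of a menu item whose expansion begins with $h$, or $\infty$ if there is none. Then $P(b|n)$ is nondecreasing in $n$. Define the *price of a word* by
$$\Pi(b)=\sum_{n=n_0}^D\operatorname{length}\Big([\lambda^{n+1},\lambda^n]\cap[0,P(b|n)]\Big). \tag{8}$$
The $n$th term depends on only $n$ letters and is at most $\lambda^n$. This is what will keep the overhead small.

If $b^i$ consists of the first $D$ letters of the expansion of $q^i$, then
$$\Pi(b^i)\le\pi_i . \tag{9}$$
In particular, $\min_b\Pi(b)=\Pi(b^0)=0$.

**Lemma 3.** *If $b$ maximizes $v^j\cdot Q(b)-(1-\eta)\Pi(b)$ over $K^D$, then $\Pi(b)\ge\pi_j-4\varepsilon_j/\eta$.*

*Proof.* We may assume $\pi_j>0$, so $v:=v^j\ne0$. Let $y=\Pi(b)+\lambda^{D+1}$. Then $y\le\Pi(b)+\varepsilon_j$, so the claim holds if $y\ge\pi_j$.

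Otherwise $y<\pi_j\le|v|\le\lambda^{n_0}$, and there is an $n\in\{n_0,\dots,D\}$ with $\lambda^{n+1}\le y<\lambda^n$. If $P(b|n)>y$, then the terms of (8) with indices $n,\dots,D$ would sum to
$$\min\{P(b|n),\lambda^n\}-\lambda^{D+1}>\Pi(b),$$
which is impossible. Hence some item $i$ has price $\pi_i\le y$ and an expansion beginning with $b|n$.

From $\lambda^{n+1}\le|v|$ we get $\rho^n\le|v|^\theta/\rho\le2|v|^\theta$. Comparing $b$ with $b^j$, and using (7) and (9), gives
$$v\cdot q^i+2\varepsilon_j-(1-\eta)\Pi(b)\ \ge\ v\cdot q^j-\varepsilon_j-(1-\eta)\pi_j .$$
The menu constraint gives
$$v\cdot(q^j-q^i)\ge\pi_j-\pi_i\ge\pi_j-\Pi(b)-\varepsilon_j .$$
Together these yield $\eta\,(\pi_j-\Pi(b))\le4\varepsilon_j$. ∎

### C. Weighted networks

A *weighted network* has $k$ terminals, one fixed to each convention, and a finite nonempty set of free agents. Each free agent is joined to some terminal by a path, and no link joins two terminals. A link of weight $x>0$ coordinated on $c$ contributes $xs_c\mathbf e_c$ to the welfare vector. Parallel links are equivalent to a single link with the sum of their weights. Potentials and losses are defined as before.

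A *pull of strength $x$ toward $c$* is a link of weight $x/s_c$ to terminal $c$. It contributes $x\mathbf e_c$ when the agent plays $c$. Links of weight zero are omitted.

**Lemma 4.** *Suppose that, in a weighted network, every maximizer of $\phi_{v^j}$ has loss at least $\ell_j$, for $j=1,\dots,M$. Then $\mathbb E^*_\sigma[R_{\rm f}]\ge\sum_jp_j\ell_j$.*

The proof converts the weighted network into a connected simple graph, and is given in the Appendix.

### D. A switch that is insensitive to the distortion

A *switch* has one free agent $(c,d)$ for each ordered pair of distinct conventions. We regard $c$ as its row and $d$ as its column. The *internal* links are as follows.

- Any two agents in row $c$ are joined with weight $1/s_c$.
- Any two agents in column $d$ are joined with weight $1/s_d$.
- Agent $(c,d)$ has pulls of strength $B$ toward $c$ and toward $d$. Here $B$ is a constant larger than the total welfare that the row and column links can produce.

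The switch is *on* if every agent $(c,d)$ plays $c$, and *off* if every agent $(c,d)$ plays $d$. We call these two states *pure*. Both have welfare vector $A\mathbf 1$, where $A=(k-1)B+\binom{k-1}2$. Hence both have potential $kA$ under every distortion.

**Lemma 5.** *Let $k\ge3$. There are $\delta,r_0>0$, depending only on $k$ and $s$, such that for $|v|\le r_0$ every impure state of a switch has potential at most $kA-\delta$.*

*Proof.* There are finitely many states and the potential is continuous in $v$. It therefore suffices to show that impure states have welfare below $kA$.

If some agent $(c,d)$ plays outside $\{c,d\}$, the welfare is below $k(k-1)B\le kA$ by the choice of $B$. Otherwise, call $(c,d)$ a row player if it plays $c$ and a column player if it plays $d$. A row link is coordinated exactly when it joins two row players, and a column link exactly when it joins two column players. Each coordinated link of either kind produces welfare 1.

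Each agent lies on at most $k-2$ such links, so the welfare is at most $kA$. Equality requires that the row of each row player contain only row players, and likewise for columns.

Suppose equality holds and both kinds of player occur. If $(c,d)$ is a row player and $(c',d')$ a column player, then $d'=c$, since otherwise agent $(c,d')$ would be of both kinds. Thus all row players lie in a single row $c$, and all column players lie in column $c$. As $k\ge3$, some agent lies in neither. This is a contradiction. ∎

We may assume $r_0\le\lambda$. Write $\bar s=\max_cs_c$ and $\underline s=\min_cs_c$. For $|v|\le r_0$, all perceived payoffs lie in $[\underline s/2,\,2\bar s]$.

When a switch is part of a larger network, let $X>0$ be the total weight of the non-internal links that touch it. We *reinforce* the switch by multiplying its internal weights by $3\bar sX/\delta$. Replacing an impure state by a pure one then gains at least $3\bar sX$ in potential internally, and loses at most $2\bar sX$ elsewhere. A reinforced switch is therefore pure in every potential maximizer when $|v|\le r_0$. In either pure state, its internal links contribute the same multiple of $\mathbf 1$, with welfare at most $CX$.

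Write $\chi=1$ for on and $\chi=0$ for off. A *bonus* of amount $x$ is a contribution $(x/k)\mathbf 1$ to the welfare vector. It adds $x$ to the welfare and to the potential, whatever the distortion. Pure switches support two kinds of bonus, with indices taken modulo $k$.

- **Bonus $x(1-\chi)$.** For each $c$, give agent $(c+1,c)$ a pull of strength $x/k$ toward $c$.
- **Bonus $x\chi\chi'$.** For each $c$, join agent $(c,c+1)$ of the first switch to agent $(c,c+2)$ of the second, with weight $x/(ks_c)$. Since $c$, $c+1$ and $c+2$ are distinct, this link is coordinated exactly when both switches are on.

Each construction uses non-internal links of total weight at most $x/\underline s$.

### E. The attack

**Lemma 6.** *After decreasing $r_0$, still depending only on $k$ and $s$, the following holds whenever $0<r\le r_0$. There is a weighted network in which, for each $j$, every maximizer of $\phi_{v^j}$ has loss at least*
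$$\frac{(1-\eta)(\pi_j-4\varepsilon_j/\eta)}{1+C\sqrt r}.$$

*Proof.* Put $\xi=\lambda^{n_0/2}$. Then
$$\xi\le2k\sqrt r,\qquad k^n\lambda^n\le2^{-n}\xi\quad(n\ge n_0). \tag{10}$$
For $n_0\le n\le D$ and $h\in K^n$, define the rebate
$$x_h=(1-\eta)\operatorname{length}\Big([\lambda^{n+1},\lambda^n]\setminus[0,P(h)]\Big)\le\lambda^n .$$
By (8), every word $b$ satisfies
$$\sum_{n=n_0}^Dx_{b|n}=(1-\eta)\big(\lambda^{n_0}-\lambda^{D+1}-\Pi(b)\big). \tag{11}$$

*Construction.* The network has three parts.

1. **Registers.** There are $D$ free agents, whose conventions form a word $b$. Let $\mu_m=2^{3-m}\xi/\underline s$. For each $c$, register $m$ has a pull toward $c$ of strength $\omega_m-2(k-1)\mu_ms_c$. Since $\omega_m\ge2^{1-m}/k$, (10) shows that all these strengths are nonnegative once $r_0$ is small enough.
2. **Readers.** For each $m$ and $c$, there is a switch $\chi_{m,c}$. Each agent in its row $c$ is joined to register $m$ with weight $\mu_m$.
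3. **Detectors.** For each $n_0\le n\le D$ and $h\in K^n$ with $x_h>0$, there is a switch $\chi_h$. It carries the bonuses $x_h\chi_h\chi_{m,h_m}$ for $m=1,\dots,n$, and the bonus $(n-1)x_h(1-\chi_h)$.

Finally, reinforce every switch.

*Structure of the maximizers.* Let $|v|\le r_0$, and consider a maximizer of $\phi_v$. All switches are pure.

We claim that $\chi_{m,c}=\mathbb 1(b_m=c)$. If $b_m=c$, this reader has $k-1$ coordinated links to its register when on, and none when off. If $b_m\ne c$, it has one when off, and none when on. Correcting a wrong reader therefore gains at least $\mu_m\underline s/2=2^{2-m}\xi$ on these links. By (10), the bonuses involving this reader total at most
$$\sum_{n\ge\max(m,n_0)}k^n\lambda^n\le2^{1-m}\xi .$$
The correction would thus increase the potential, which proves the claim.

Register $m$ consequently has exactly $2(k-1)$ coordinated links to its readers. Together with its pulls, these contribute exactly $\omega_m\mathbf e_{b_m}$.

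The pure state of a detector affects only its own bonuses, so it maximizes their sum. That maximum is
$$x_h\max\big\{\#\{m\le n:b_m=h_m\},\ n-1\big\}=(n-1)x_h+x_h\mathbb 1(b|n=h).$$

Call a profile *canonical* if its switches are pure, its readers are correct, and its detectors maximize their bonuses. This notion does not depend on $v$. Every maximizer is canonical, and every word occurs in some canonical profile. By (11), a canonical profile with word $b$ has welfare vector
$$z=Q(b)+\frac{H-(1-\eta)\Pi(b)}{k}\,\mathbf 1. \tag{12}$$
Here $H$ does not depend on the profile. It is the sum of the internal welfare of the switches, the terms $(n-1)x_h$, and $(1-\eta)(\lambda^{n_0}-\lambda^{D+1})$.

*The overhead.* The links between registers and readers have total weight $k(k-1)\sum_m\mu_m\le C\xi$. By (10), the amounts of all bonuses total at most
$$\sum_{n\ge n_0}2nk^n\lambda^n\le2\xi\sum_{n\ge1}n2^{-n}=4\xi .$$
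Each non-internal link touches at most two switches, so the internal welfare of all reinforced switches is at most $C\xi$. Also $\lambda^{n_0}\le\xi$. Hence $0\le H\le C\sqrt r$, for every $M$ and $D$.

*The loss.* Apply the description of the maximizers with $v=0$. Since $\min\Pi=0$, (12) gives $W^*=1-\rho^D+H\le1+C\sqrt r$. A canonical profile with word $b$ then has loss $(1-\eta)\Pi(b)/W^*$ and potential
$$W^*+v\cdot Q(b)-(1-\eta)\Pi(b).$$
The word of any maximizer of $\phi_{v^j}$ thus satisfies the hypothesis of Lemma 3, and the bound follows. ∎

*Proof of Theorem 1.* The upper bound is Lemma 2. If $r=0$, then $\Lambda(\sigma)=0$ and there is nothing more to prove.

Suppose $0<r\le r_0$. By (6) and Lemma 2,
$$\sum_jp_j\varepsilon_j=(1+\theta)\int_0^rt^\theta\Pr[\,|v|\ge t\,]\,dt\le Cr^\theta\Lambda(\sigma).$$
Apply Lemmas 4 and 6 to an optimal menu, with $\eta=r^{\theta/2}$. This gives
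$$\mathbb E^*_\sigma[R_{\rm f}]\ \ge\ \frac{(1-r^{\theta/2})(1-Cr^{\theta/2})}{1+C\sqrt r}\,\Lambda(\sigma).$$
After enlarging $C$, we obtain
$$\mathbb E^*_\sigma[R_{\rm f}]\ \ge\ (1-Cr^{\theta/2})\Lambda(\sigma). \tag{13}$$
Taking $C\ge r_0^{-\theta/2}$ makes (13) trivial for $r>r_0$, so it holds for all strategies.

For the constant-factor bound, fix $r_1>0$ such that the factor in (13) is at least $1/2$ for $r\le r_1$. Form $\sigma'$ from $\sigma$ by replacing each distortion with $|v^j|>r_1$ by zero. The zero distortion has no focused risk, so $\mathbb E^*_{\sigma'}[R_{\rm f}]\le\mathbb E^*_\sigma[R_{\rm f}]$.

In an optimal menu for $\sigma$, replace the corresponding items by $(q^0,0)$. The result is a menu for $\sigma'$, and each discarded price is at most $k$. Therefore, by (13) and (6),
$$\Lambda(\sigma)\le\Lambda(\sigma')+k\Pr\nolimits_\sigma[\,|v|>r_1]\le\big(2+k^4/r_1\big)\,\mathbb E^*_\sigma[R_{\rm f}] .$$
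This completes the proof. ∎

## VI. Proof of Theorems 2 and 3: simple attacks and simple defenses

### A. The gap between stars and general networks

*Proof of Theorem 2.* Fix a focused attack. A risk of $\ell>0$ can occur only when $R^*_{\rm f}(v)\ge\ell$. Each distinct value of the risk therefore contributes at most $T(\sigma)$ to its expectation. With $n$ free agents there are at most $k^n$ values. On a star there are at most $k$, because free leaves copy the center in every SSS. This proves the last assertion.

For the first assertion, we place lotteries on concentric shells, following [7]. The unit vectors orthogonal to $\mathbf 1$ whose first coordinate is strictly largest form a nonempty open subset of a $(k-2)$-sphere. By a volume bound, a maximal $n^{-1/2}$-separated subset $\Psi$ of this set has at least $n^{(k-2)/2}/C$ points. Distinct points of $\Psi$ have inner product at most $1-1/(2n)$.

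Pair each $\psi\in\Psi$ with each of the radii $\frac{n+1}{2nk},\dots,\frac{2n}{2nk}$. For some integer $n\le CM^{2/k}$, this gives at least $M$ pairs. List $M$ of them as $(\psi^j,y_j)$, with $y_j$ nondecreasing.

Put $q^0=\mathbf 1/k$ and $q^j=q^0+y_j\psi^j$. These lie in $\Delta$ because $y_j\le1/k$. With $g=1/(4nk)$, we have
$$\psi^j\cdot(q^j-q^i)\ge g\qquad(0\le i<j). \tag{14}$$
Indeed, set $y_0=0$. If $y_i<y_j$, the left side is at least $y_j-y_i\ge2g$. If $y_i=y_j$, it is at least $y_j/(2n)\ge g$.

Let $v^j=2^{j-M-1}\psi^j$, with $p_j=2^{-j}$ for $j<M$ and $p_M=2^{1-M}$. Offer $q^0$ for free and $q^j$ at price $g2^{j-M-2}$. By (14), buyer $j$ strictly prefers item $j$ to every earlier item. Prices increase with the index, so this buyer's favorite item costs at least $g2^{j-M-2}$. Assigning each buyer a favorite item gives a feasible point of (3). Hence
$$\Lambda(\sigma)\ge Mg\,2^{-M-2}.$$

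On the other hand, $0<R^*_{\rm f}(v^j)\le|v^j|\le2^{j-M}$. If $j$ is the first index with $R^*_{\rm f}(v^j)\ge t$, then
$$t\Pr[R^*_{\rm f}\ge t]\le2^{j-M}\,2^{1-j}.$$
Thus $0<T(\sigma)\le2^{1-M}$, and $\Lambda(\sigma)/T(\sigma)\ge Mg/8\ge M^{1-2/k}/C$. Theorem 1 finishes the proof. ∎

### B. The tradeoff

**Lemma 7.** *Let $w=(w_1,s_2,\dots,s_k)$ with $w_1>2s_2$ and $s_2\ge\dots\ge s_k$. Under any broad attack, every SSS is a consensus. A consensus on $c\ne1$ can be an SSS only if $w_1\le5s_c/2$.*

*Proof.* Take an SSS in which the set $U$ of agents not playing 1 is nonempty. Let $m\ge1$ count the links that touch $U$, and let $m'\le m$ count the coordinated links inside $U$. Moving all of $U$ to convention 1 gains at least $w_1m$ in potential and loses at most $s_2(|U|+m')$. Hence $|U|+m'>2m$.

If $U\ne\mathcal N$, a spanning tree rooted outside $U$ shows that $|U|\le m$, a contradiction. So $U=\mathcal N$ and $|U|\le m+1$, which forces $m'=m$. The profile is therefore a consensus on some $c$. The same comparison gives $w_1m\le s_c(m+N)$, and $N/m\le N/(N-1)\le3/2$. ∎

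*Proof of Theorem 3.* For the lower bound, suppose $\mathbb E^*_\sigma[R_{\rm f}]\le\gamma$, and fix $c\ge2$ with $f_c>\gamma$. Let $E_c$ be the event that $2w_d>5w_c$ for some $d$.

Take a star with a free center, five leaves fixed to $c$, and two leaves fixed to each other convention. Since $f_c>0$, its optimal welfare is $5s_c$. On $E_c$ the center does not play $c$, and the loss is at least $f_c$. Hence $\Pr[E_c]\le\gamma/f_c$.

Next take a path on three agents, each with a $c$-imposter. Consensus on $c$ has potential $5w_c$, and so no profile can exceed it without a link coordinated on some $d\ne c$. A profile with such a link has potential at most $\max\{2w_d,\,w_d+w_c\}$. Outside $E_c$, this is at most $5w_c$. Consensus on $c$ is then an SSS, so the risk is at least $\beta_c$. It follows that $\mathbb E^*_\sigma[R_{\rm b}]\ge\beta_c(1-\gamma/f_c)$.

For the upper bound, fix a small $\epsilon>0$. Let $t_1<\dots<t_M<1$ list the set
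$$\{\gamma\}\cup\{f_c+\epsilon:\ c\ge2,\ f_c\ge\gamma\}.$$
Then $M\le k$ and $t_1=\gamma$. Draw $\tau$ from these values with $\Pr[\tau\ge t_j]=\gamma/t_j$, and use
$$w=\big(s_1/(1-\tau),\,s_2,\dots,s_k\big).$$

Under a focused attack, the potential is proportional to $W-\tau Y$, where $Y=\sum_{c\ge2}z_c$. Let $(W_0,Y_0)$ be the values at a welfare maximizer, and $(W_j,Y_j)$ those at an SSS of largest loss for $\tau=t_j$. Optimality at $t_j$ gives $W_{j-1}-W_j\le t_j(Y_{j-1}-Y_j)$. The expected welfare deficit is therefore
$$\sum_{j=1}^M\frac\gamma{t_j}(W_{j-1}-W_j)\le\gamma(Y_0-Y_M)\le\gamma W_0 .$$
Thus $\mathbb E^*_\sigma[R_{\rm f}]\le\gamma$.

Now fix a broad attack. The hypothesis on $\gamma$ gives $w_1>2s_2$, so Lemma 7 applies. With $w$ as displayed, the potentials of the consensus profiles on $2,\dots,k$ do not depend on $\tau$. Among those of highest potential, choose the convention $c$ with the least $s_c$.

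Whenever the risk is positive, consensus on $c$ is an SSS and the risk equals $\beta_c$. By Lemma 7, this requires $\tau\le f_c$. That event has probability zero if $f_c<\gamma$, and at most $1-\gamma/(f_c+\epsilon)$ otherwise. Letting $\epsilon\downarrow0$ proves (5). ∎

## VII. Summary

With three or more conventions, a focused adversary facing a finitely supported randomization is as powerful as a monopolist selling lotteries. This holds up to a constant factor depending on the true payoffs, and asymptotically exactly for small distortions. Stars, which settle the two-convention problem, can therefore miss almost all of the risk. In the range covered by Theorem 3, the operator can still approach the optimal tradeoff by inflating the best convention alone. We have not determined the exact focused risk for general distortions, or the tradeoff outside that range.

## Appendix

*Proof of Lemma 4.* Merge parallel links, and perturb the weights to nearby positive rationals. There are finitely many profiles and distortions. A sufficiently small perturbation therefore creates no new maximizer of any $\phi_{v^j}$, and changes all losses by arbitrarily little. It thus suffices to treat rational weights.

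Rescale so that each link $e$ has weight $m_e/n$, with integers $1\le m_e\le n$. Add links of weight 1 between all pairs of terminals. These links are never coordinated. Let $E$ be the resulting set of links.

Replace each agent $i$ by the $L=n^{|E|}$ clones $(i,\zeta)$, where $\zeta\in\mathbb Z_n^E$. Clones of a terminal are fixed to its convention. For each link $e=\{i,i'\}$, join $(i,\zeta)$ to $(i',\zeta')$ exactly when
$$\zeta_e+\zeta'_e\in\{0,\dots,m_e-1\}\pmod n. \tag{15}$$
This gives a simple graph with $L^2m_e/n$ edges over each link $e$. The terminal clones form a complete multipartite graph, and every clone has a neighbor over each link incident to its agent. The graph is therefore connected.

Choose one clone $(i,\zeta^i)$ of each agent at random, as follows. Independently for each link $e=\{i,i'\}$, draw $(\zeta^i_e,\zeta^{i'}_e)$ uniformly from the pairs satisfying (15). Draw all remaining coordinates independently and uniformly. Each coordinate has a uniform marginal, and no other link joins $i$ to $i'$. The chosen clones of $i$ and $i'$ consequently form a uniformly random edge over $e$.

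Restricting a profile $\tilde a$ of the clones to the chosen ones gives a random profile $a$ of the weighted network, with
$$z(\tilde a)=L^2\,\mathbb E[z(a)].$$
Conversely, every weighted profile can be copied to all clones. For every $v$, including $v=0$, the maximum potential is thus multiplied by exactly $L^2$.

If $\tilde a$ maximizes $\phi_{v^j}$, it follows that $a$ does so with probability one. The loss of $\tilde a$ equals the expected loss of $a$, and is therefore at least $\ell_j$. ∎
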